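\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{;}{a}{}{,}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\def\PP{\mathbb{P}}
\def\EE{\mathbb{E}}
\def\FF{\mathbb{F}}
\def\eps{\varepsilon}
\def\one{\mathbf{1}}
\def\cost{\mathrm{cost}}
\def\cA{\mathcal{A}}
\allowdisplaybreaks

\begin{document}

\title{Decision-making with dispersed information:\\
the cost of estimating EVPPI for a team}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a single decision maker, multilevel Monte Carlo (MLMC) estimates the
expected value of partial perfect information (EVPPI) to accuracy $\eps$ with
about $\eps^{-2}$ model evaluations. We ask how many are needed when several
decision makers share a payoff and each learns a different subset of $n$
independent parameters. The model is a bounded black box. The decision sets are
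fixed and finite, and for the lower bounds they must be sufficiently large.
We give the answer, up to logarithmic factors, for every hierarchical team,
meaning that the groups to which any two parameters are disclosed are nested or
disjoint. It is $\eps^{-2(b+1)}$, where $b$ counts the successive forks in the
hierarchy. The lower bound holds for adaptive algorithms and for all teams, and
shows that the exponent $2$ survives exactly when the decision makers'
information is nested. Without a hierarchy, $O(\eps^{-n2^n-2})$ evaluations
always suffice, and some teams require $\eps^{-2^n+o(1)}$. All bounds count
model evaluations only; for non-nested teams our estimators need exponential
post-processing.
\end{abstract}

\section{Introduction}

Research is often commissioned for more than one decision maker. A national
trial is read by every hospital, a regional audit only within its region, and
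each hospital has records of its own. The partners in an oil field choose their
wells from surveys which they share only in part. In both cases the sponsor
wants to know what the information is worth before paying for it.

Let $X=(X_1,\ldots,X_n)$ and $Y$ be the uncertain inputs, with
$X_1,\ldots,X_n,Y$ independent. There are $k$ decision makers, and the $i$th
chooses from a finite set $D_i$. A joint decision
$d\in D=D_1\times\cdots\times D_k$ has the common payoff $f_d(X,Y)$. The
parameter $X_j$ is disclosed to an \emph{audience}
$K_j\subseteq[k]=\{1,\ldots,k\}$, and nobody learns $Y$. Thus decision maker $i$
knows the parameters in $S_i=\{j:i\in K_j\}$. We call $(K_1,\ldots,K_n)$ the
\emph{information structure}. A \emph{policy} $\delta$ consists of measurable
rules $\delta_i(X_{S_i})\in D_i$, and the best average outcome is
\[
V(f)=\sup_\delta\ \EE\left[f_{\delta(X)}(X,Y)\right].
\]
This is a team problem in the sense of \citet{mr72}. It also describes one
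person who takes $k$ decisions with limited memory \citep{ln01}. The value of
the information is
\[
\mbox{EVPPI}=V(f)-\max_d\,\EE[f_d(X,Y)].
\]
Standard Monte Carlo deals with the last term at cost $O(\eps^{-2})$, so we
concentrate on $V(f)$.

Take the inputs to be uniform on $[0,1]$. We write $\cost(\eps)$ for the least
worst-case expected number of evaluations with which a randomised algorithm can
achieve root-mean-square error $\eps$ for all measurable $f$ with $|f_d|\le1$.
The algorithm may choose its evaluation points freely and adaptively. The
structure and the decision sets are fixed, and implied constants may depend on
them.

For one decision maker who knows $X$, we have
$V(f)=\EE[\max_d\EE[f_d\,|\,X]]$. \citet{gg19} showed that MLMC \citep{giles08}
lowers the cost of this nested expectation from $O(\eps^{-4})$ to
$O(\eps^{-2}\log^2\eps)$, and to $O(\eps^{-2})$ under further assumptions on the
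moments and the decision boundary. Near-optimal results of this kind now exist
for any fixed depth of nesting \citep{sw23,swb26}. They cover the case in which
the sets $S_i$ are \emph{nested}, that is, totally ordered by inclusion. Our aim
is to find out how far this phenomenon reaches, and what replaces it elsewhere.

Outside the nested case, the closest work is in property testing. A team in
which everybody has purely private information is a free game \citep{aim14}, or
a dense constraint satisfaction problem, and its value can be estimated from a
sample of polynomial size \citep{ggr98,afkk03}. Optimal sample sizes for such
problems were found recently by \citet{bk26} and \citet{bw26}. \citet{he26}
showed that the order $\eps^{-4}$ is optimal for non-adaptive estimation of
Max-Cut, and gave a cubic lower bound for adaptive algorithms. So the exponent
$4$ for private information is not new. For parameters defined by optimising
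over colourings of a hypergraph, which resemble overlapping information,
\citet{km15} gave bounds of tower type.

In Section~\ref{sec:upper} we attach an integer $b$, the fork depth, to each
structure. For hierarchical structures, in which any two audiences are nested or
disjoint, we construct an estimator of cost $\eps^{-2(b+1)}$ up to logarithms
(Theorem~\ref{thm:upper}). In Section~\ref{sec:lower} we prove that, given
enough decisions, no algorithm does better for any structure
(Theorem~\ref{thm:lower}). Hence, in a hierarchy, nesting leaves the exponent
unchanged and each successive fork adds exactly $2$. In
Section~\ref{sec:overlap} we allow the audiences to overlap. The cost remains
polynomial, but with enough decisions the worst exponent lies between $2^n$ and
$n2^n+2$ (Theorem~\ref{thm:overlap}).

Evaluation counts are the natural measure when the model is an expensive
simulator, but they are not running times. For non-nested teams our estimators
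search over exponentially many candidates, and the exact solution of finite
two-person team problems is already NP-hard \citep{ta85}.

\section{MLMC method for hierarchical teams}\label{sec:upper}

\subsection{Fork depth}

Let $I$ be a set of decision makers. We say that $j$ \emph{forks} $I$ if there
is a $j'$ such that one member of $I$ knows $X_j$ but not $X_{j'}$, while
another knows $X_{j'}$ but not $X_j$. The \emph{fork depth} $b(I)$ is the
greatest length $L$ of a sequence $j_1,\ldots,j_L$ such that
\begin{equation}\label{eq:chain}
j_t\ \mbox{forks}\ I_{t-1},\qquad\mbox{where}\quad I_0=I,\quad
I_t=I_{t-1}\cap K_{j_t}.
\end{equation}
The fork depth of the structure is $b=b([k])$. Here are some hierarchical
examples.
\begin{enumerate}
\item We have $b=0$ if and only if the sets $S_i$ are nested.
\item Two or more hospitals with purely private records have $b=1$.
\item If $S_1=\{1,2\}$, $S_2=\{1,3\}$ and $S_3=\{4\}$, so that two of three
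hospitals also share an audit $X_1$, then $b=2$.
\item Place the decision makers at the leaves of a complete binary tree of
height $h$, and disclose one parameter for each node to the leaves below it.
Then $b=h$.
\end{enumerate}

\subsection{The estimator}

Put $\|f\|^2=\sum_d\EE[f_d(X,Y)^2]$. A \emph{scheme of accuracy} $\eps$ is an
estimator $\hat V$ which uses the input distributions only by sampling from
them, fixes its evaluation points before it sees any value of $f$, and satisfies
\[
\EE\left[(\hat V-V(f))^2\right]\le\eps^2\|f\|^2
\]
for all square-integrable $f$ and all input distributions on standard Borel
spaces. Its \emph{size} is the number of points at which it evaluates the vector
$(f_d)_{d\in D}$. A structure has \emph{rate} $(c,a)$ if it has schemes of size
$O(\eps^{-c}\log^a(2/\eps))$ for $0<\eps\le1$.

\begin{theorem}\label{thm:upper}
A hierarchical structure with $n$ parameters and fork depth $b$ has rate
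$(2(b+1),2n)$. In particular,
\[
\cost(\eps)=O\left(\eps^{-2(b+1)}\log^{2n}(2/\eps)\right).
\]
\end{theorem}

\noindent
{\it Comment: no smoothness or margin condition is needed, and the constant does
not depend on the dimensions of the inputs.}

\medskip
The ideas behind the construction are as follows.
\begin{itemize}
\item A parameter known to everybody contributes an outer expectation, which
MLMC absorbs.
\item If the team splits into groups with no common information, the effect of
one group on the others is captured by its decisions at $m\approx\eps^{-2}$
sample points.
\item These decisions cannot be optimised freely, since each member could then
act as if it knew all the parameters of its group. We subtract a penalty,
defined through $2^{O(m)}$ problems for that group alone.
\item All of those problems can be solved from $O(m)$ runs of a single scheme,
so a split costs a factor $\eps^{-2}$.
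\end{itemize}

The first lemma is the usual MLMC argument.

\begin{lemma}\label{lem:mlmc}
Suppose that everybody knows $X_1$. If the structure with $X_1$ removed has rate
$(c,a)$, where $c\ge2$, then the full structure has rate $(c,a+2)$.
\end{lemma}

\begin{proof}
Let $v(x)$ be the value of the problem with $X_1$ fixed at $x$. The supremum
defining $v(x)$ can be restricted to a countable family of policies which is
dense in probability. Hence $v$ is measurable, near-optimal policies can be
selected measurably, and $V(f)=\EE[v(X_1)]$. Also $\EE[v(X_1)^2]\le\|f\|^2$.

Let $P_\ell$ be the result of applying the scheme of accuracy $2^{-\ell}$ to
$f(X_1,\cdot)$, and put $P_{-1}=0$. Then
$\EE[(P_\ell-v(X_1))^2]\le4^{-\ell}\|f\|^2$. If the two terms of
$Z_\ell=P_\ell-P_{\ell-1}$ use the same $X_1$, it follows that
$\EE[Z_\ell^2]\le9\cdot4^{-\ell}\|f\|^2$. Take $L=\lceil\log_2(2/\eps)\rceil$
and $N_\ell=\lceil12(L+1)4^{-\ell}\eps^{-2}\rceil$, average $N_\ell$ independent
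copies of $Z_\ell$, and sum over $0\le\ell\le L$. The squared bias is at most
$\frac14\eps^2\|f\|^2$ and the variance is at most $\frac34\eps^2\|f\|^2$. The
size is $O(\sum_\ell N_\ell2^{c\ell}L^a)=O(\eps^{-c}L^{a+2})$.
\end{proof}

For the splitting step we need two standard tools, the median trick and a law of
large numbers for averages of line segments.

\begin{lemma}\label{lem:median}
Suppose that one run of an algorithm gives estimates $\hat v_\gamma$, for
$\gamma$ in a finite set $\Gamma$, with
$\EE|\hat v_\gamma-v_\gamma|\le\sigma$. Let $\tilde v_\gamma$ be the median over
$2R-1$ independent runs, where $R=\lceil\log_2|\Gamma|\rceil+3$. Then
$\EE[\max_\gamma|\tilde v_\gamma-v_\gamma|^2]\le80\sigma^2$.
\end{lemma}

\begin{proof}
A median has error above $t\sigma$ only if $R$ runs do, and this has probability
at most $(4/t)^R$. For $t\ge8$ the union bound gives
$|\Gamma|(4/t)^R\le(4/t)^3$. Finally, $64+\int_8^\infty2t(4/t)^3\,dt=80$.
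\end{proof}

\begin{lemma}\label{lem:zonoid}
Let $w$ take values in a separable Hilbert space, let
$\eta,\eta_1,\ldots,\eta_m$ be i.i.d., and put $\sigma^2=\EE\|w(\eta)\|^2$.
There is a random variable $\Delta$, with $\EE[\Delta]\le3\sigma m^{-1/2}$, such
that simultaneously for all measurable $\varphi$ with $|\varphi|\le1$,
\[
\min_{\gamma\in\{\pm1\}^m}\Big\|\EE[\varphi(\eta)w(\eta)]
-\frac1m\sum_{t=1}^m\gamma_tw(\eta_t)\Big\|\le\Delta .
\]
\end{lemma}

\begin{proof}
First allow $\gamma\in[-1,1]^m$. The resulting averages form a compact convex
set, and by separation its distance from $\EE[\varphi w]$ is at most
\[
\sup_{\|v\|\le1}\Big(\EE|\langle w(\eta),v\rangle|
-\frac1m\sum_t|\langle w(\eta_t),v\rangle|\Big).
\]
For independent random signs $\epsilon_t$ and a bounded set
$A\subset\mathbb{R}^m$, the contraction inequality \citep[Section 4.5]{lt91}
states that
$\EE\sup_{a\in A}\sum_t\epsilon_t|a_t|\le\EE\sup_{a\in A}\sum_t\epsilon_ta_t$.
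Together with symmetrisation, it bounds the mean of the displayed supremum by
$2\,\EE\|m^{-1}\sum_t\epsilon_tw(\eta_t)\|\le2\sigma m^{-1/2}$.

Now round each $\gamma_t$ independently to a sign with the same mean. Some
outcome moves the average by at most $m^{-1}(\sum_t\|w(\eta_t)\|^2)^{1/2}$, and
this quantity has mean at most $\sigma m^{-1/2}$.
\end{proof}

\begin{lemma}\label{lem:split}
Suppose that the team is partitioned into groups $1,\ldots,G$, and that each
audience is a non-empty subset of one group. If each group, with its own
parameters, has rate $(c,a)$, where $c\ge2$, then the team has rate $(c+2,a)$.
\end{lemma}

\begin{proof}
Let $m=\lceil\eps^{-2}\rceil$. Write $\xi_g$ for the parameters of group $g$ and
$d_g$ for its joint decision.

\emph{Construction.} For each $g$, draw $m$ independent \emph{anchors}
$\xi_g^1,\ldots,\xi_g^m$. A \emph{labelling} $u_g$ assigns a joint decision
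$u_g^s$ to each $s\in[m]$. Let $\mu_{u_g}$ be the uniform distribution on the
pairs $(\xi_g^s,u_g^s)$. For a policy $\delta_g$ of the group, let
$\mu_{\delta_g}$ be the law of $(\xi_g,\delta_g(\xi_g))$. Let $F(u)$ be the mean
payoff when $Y$ and the pairs $(\xi_g,d_g)\sim\mu_{u_g}$ are drawn
independently.

An \emph{environment} for group $g$ is a list
\[
\eta=(\xi_1,\ldots,\xi_{g-1},s_{g+1},\ldots,s_G,Y)
\]
with independent entries, in which $s_h$ is uniform on $[m]$ and stands for the
anchor $\xi_h^{s_h}$. We write the payoff as $f(\xi_g,d_g;\eta,e)$, where $e$
denotes the decisions of the other groups. For each $g$, draw $m$ independent
environments $\eta_1,\ldots,\eta_m$. Every array of signs $\gamma=(\gamma_{t,e})$
then defines a problem for group $g$ alone, with payoff
\[
f^\gamma(\xi_g,d_g;t)=\sum_e\gamma_{t,e}\,f(\xi_g,d_g;\eta_t,e),
\]
in which $t$ is uniform on $[m]$ and is the unobserved input. Let $\mu(\gamma)$
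be the mean of $f^\gamma$ when $(\xi_g,d_g)\sim\mu$, so that this problem has
value $V_g(\gamma)=\sup_{\delta_g}\mu_{\delta_g}(\gamma)$. Define
\[
p_g(u_g)=\max_\gamma\big(\mu_{u_g}(\gamma)-V_g(\gamma)\big),\qquad
W=\max_u\Big(F(u)-\sum_gp_g(u_g)\Big).
\]
We claim that $\EE|W-V(f)|=O(\eps\|f\|)$. Every point at which $f$ appears here
has, unconditionally, the law of $(X,Y)$. Consequently each conditional second
moment used below has expectation $O(\|f\|^2)$.

\emph{$W$ is not too small.} Fix a policy $\delta$ and take
$u_g^s=\delta_g(\xi_g^s)$. Then $F(u)$ is an unbiased estimate of the payoff of
$\delta$. It is an average of $m^G$ terms, two of which are independent unless
they share an anchor, so its variance is at most $G\|f\|^2/m$. Since
$V_g(\gamma)\ge\mu_{\delta_g}(\gamma)$,
\[
p_g(u_g)\le\frac1m\sum_{t,e}\left|\int f(\,\cdot\,;\eta_t,e)\,
d(\mu_{u_g}-\mu_{\delta_g})\right|.
\]
The anchors of group $g$ are independent of its environments and of the other
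anchors. Each integral is therefore the error of a Monte Carlo average of $m$
terms, and the right-hand side has mean $O(\eps\|f\|)$. Letting $\delta$ approach
optimality gives $\EE[(V(f)-W)_+]=O(\eps\|f\|)$.

\emph{$W$ is not too large.} Condition on all the anchors. Add the law of $\xi_g$
to the empirical law of its anchors, take the product with counting measure on
the decisions $d_g$, and let $H_g$ be the $L^2$ space of the resulting measure.
Every $\mu_{u_g}$ and $\mu_{\delta_g}$ is a linear functional on $H_g$ of norm at
most $1$.

Suppose that the groups before $g$ use policies and those after $g$ use
labellings. Their decisions are then a function $e(\eta)$ of the environment, and
group $g$ faces the payoff
\[
z=\sum_e\EE_\eta\big[\one_{e(\eta)=e}\,f(\,\cdot\,;\eta,e)\big]\in H_g .
\]
Apply Lemma~\ref{lem:zonoid} for each $e$. It gives a $\gamma$ for which the
average of $f^\gamma$ over $t$ lies within $\Delta_g$ of $z$. Here $\Delta_g$
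does not depend on the policies or labellings, and
$\EE[\Delta_g]=O(\eps\|f\|)$. Thus
\[
\int z\,d\mu_{u_g}\le V_g(\gamma)+p_g(u_g)+\Delta_g
\le\sup_{\delta_g}\int z\,d\mu_{\delta_g}+p_g(u_g)+2\Delta_g .
\]
Starting from any $u$, we use this to replace $u_1,\ldots,u_G$ by policies, in
that order. The conclusion is $W\le V(f)+2\sum_g\Delta_g$, which proves the
claim.

\emph{Estimating $W$.} Condition on the anchors and the environments. There are
$2^{O(m)}$ choices of $u$ and $\gamma$. All the numbers $\mu_{u_g}(\gamma)$ are
obtained exactly from the $m^2$ points $(\xi_g^s,\eta_t)$ for each group. A
single Monte Carlo sample of $m$ points $(s_1,\ldots,s_G,Y)$ estimates every
$F(u)$. A single run of the scheme for group $g$ estimates every $V_g(\gamma)$,
because its points do not depend on $\gamma$, and one evaluation of the vector
$f$ gives $f^\gamma$ for all $\gamma$.

The conditional mean absolute errors are at most $\eps A$, where $A$ does not
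depend on $u$ or $\gamma$ and $\EE[A^2]=O(\|f\|^2)$. By Lemma~\ref{lem:median},
$O(m)$ runs make the largest error $O(\eps A)$ in conditional mean. Substituting
the medians into the formula for $W$ gives an estimator of $V(f)$ with mean
absolute error $O(\eps\|f\|)$ and size $O(m^2+m\eps^{-c}\log^a(2/\eps))$. We
finish by applying Lemma~\ref{lem:median} with $|\Gamma|=1$ and rescaling $\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We use induction on $n$. Parameters with an empty audience are merged into $Y$.
If none remain, standard Monte Carlo has rate $(2,0)$.

Next, let $d_0$ be the joint decision of those who know nothing. Then
$V(f)=\max_{d_0}V(f_{d_0,\cdot})$, and the squared error of a maximum is at most
the sum of the squared errors. So these decision makers can be removed, which
does not change $b$.

The maximal audiences $I_1,\ldots,I_G$ now partition the team. If $G=1$, some
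parameter is known to everybody. Its removal does not change $b$, and
Lemma~\ref{lem:mlmc} applies. If $G\ge2$, each $I_g$ is the audience of a
parameter which forks the team, so $b(I_g)\le b-1$. Each group has fewer than $n$
parameters, hence has rate $(2b,2n)$, and Lemma~\ref{lem:split} applies.
\end{proof}

\section{Lower bound analysis}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Consider any structure, with fork depth $b$. If $|D_i|\ge16^b$ for all $i$, then
\[
\cost(\eps)=\Omega\left(\eps^{-2(b+1)}\right).
\]
Moreover, if the sets $S_i$ are not nested and $|D_i|\ge16$ for all $i$, then
$\cost(\eps)=\Omega(\eps^{-4})$.
\end{theorem}

\noindent
{\it Comment: for such decision sets, Theorems~\ref{thm:upper} and
\ref{thm:lower} give the exact exponent of every hierarchical structure. The
three hospitals in the third example have exponent $6$.}

\medskip
The plan of the proof is the following.
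\begin{itemize}
\item A fork allows us to commit the team to a string of about $\eps^{-2}$ signs,
in such a way that inconsistent answers about the string lose a payoff of order
$\eps$.
\item We reward the team if its string solves a sparse linear system. To decide
whether the system is solvable, one must read a constant fraction of the
right-hand side.
\item Each entry of the right-hand side is itself the answer to such a problem,
posed at the next fork. After the last fork, each entry is hidden in the mean of
a coin with bias of order $\eps$.
\end{itemize}
The use of sparse linear systems for query lower bounds goes back to
\citet{bot02}.

A \emph{piece} of $X_j$ is a finite-valued random variable known to the audience
$K_j$. Any finite family of independent pieces can be generated from the uniform
inputs. The randomness left over does not change the value of a problem which
depends only on the pieces, since we may condition on it. Decisions will be lists
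of announced signs, and larger decision sets are mapped onto these lists.
Whenever payoffs are added, each has its own pieces and announcements unless
stated otherwise. Conditioning on some of the pieces turns a policy into a policy
for the others, and we use this repeatedly.

Let $I$ be a set of decision makers and $j$ a parameter. Consider a payoff
$\phi(z,a,\omega,d)$ which depends on \emph{claims} $z\in\{\pm1\}^r$,
\emph{addresses} $a\in[M]^r$, a list of pieces $\omega$, and signs $d$ announced
by members of $I$. The addresses will be a function $a(x)$ of a further piece $x$
of $X_j$. They are \emph{balanced} if $\sum_l\PP(a_l=p)=r/M$ for every
$p\in[M]$. We call $\phi$ a \emph{memory for $(I,j)$} of size $M$ and strength
$\kappa$ if the following hold for every such $x$ and every balanced $a(x)$.
\begin{itemize}
\item[(M1)] For each $u\in\{\pm1\}^M$, some policy gives $\EE[\phi]=0$ when
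$z_l=u_{a_l}$ for all $l$.
\item[(M2)] For each policy and each function $z(x,\omega)$, there is a string
$u=u(\omega)\in\{\pm1\}^M$, not depending on $x$, such that
\[
\EE[\phi]\le-\kappa\sum_{l=1}^r\PP(z_l\ne u_{a_l}).
\]
\end{itemize}
We say that $(I,j)$ has \emph{order} $\alpha>0$ if, for each $r$, it has memories
of all sizes $M=2,4,8,\ldots$ with strength $\Omega(M^{-\alpha})$, and with
$|\phi|$ and the number of announced signs bounded independently of $M$.

\begin{lemma}\label{lem:fork}
If $j$ forks $I$, then $(I,j)$ has order $1/2$.
\end{lemma}

\begin{proof}
Take $j'$ as in the definition of a fork, and let $\omega=(y_0,\ldots,y_M)$ be a
piece of $X_{j'}$ consisting of independent random signs. One member of $I$ knows
$x$ but not $\omega$, and announces $\zeta\in\{\pm1\}^r$. Another knows $\omega$
but not $x$, and announces a sign $\beta$. Let $R_h$ be a sum of $h$ independent
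random signs, put $\psi_h=\EE|R_h|$, and define
\[
\phi=\beta\Big(\frac rM\,y_0+\sum_l\zeta_l\,y_{a_l}\Big)-\frac rM\,\psi_{M+1}
-\sum_l\one_{\zeta_l\ne z_l}.
\]
By balance, $w_p=\frac Mr\sum_l\EE[\zeta_l\one_{a_l=p}]$ lies in $[-1,1]$. With
the best choice of $\beta$, the first term of $\phi$ has mean
$\frac rM\EE|y_0+\sum_pw_py_p|$. If $\zeta_l=u_{a_l}$, then $w=u$, and this gives
(M1).

For (M2), let $u_p$ be the sign of $w_p$, chosen arbitrarily if $w_p=0$, and put
$\Lambda=\sum_p(1-|w_p|)$. Then
$\sum_l\PP(\zeta_l\ne u_{a_l})=r\Lambda/(2M)$. Independently for each $p$,
replace $w_p$ by $u_p$ with probability $|w_p|$ and by $0$ otherwise. The number
$J$ of zeros has mean $\Lambda$, and Jensen's inequality gives
$\EE|y_0+\sum_pw_py_p|\le\EE[\psi_{M+1-J}]$.

Now $\psi_{h+1}-\psi_h=\PP(R_h=0)$, which is at least $(2M)^{-1/2}$ for even
$h\le M$. Since $M$ is even, $\psi_{M+1}-\psi_{M+1-J}\ge\frac12J(2M)^{-1/2}$.
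Hence
\[
\EE[\phi]\le-(2M)^{-1/2}\sum_l\PP(\zeta_l\ne u_{a_l})-\sum_l\PP(\zeta_l\ne z_l),
\]
which gives (M2) with $\kappa=(2M)^{-1/2}$.
\end{proof}

\begin{lemma}\label{lem:coins}
For each $\lambda>0$ there is a $c_\lambda>0$ with the following property. Let
$\nu^+,\nu^-$ be laws on $\{\pm1\}^N$ under which $\prod_{i\in A}\sigma_i$ has
the same mean whenever $|A|<\lambda N$. Draw $\sigma$ from one of them, and let
coin $i$ produce independent signs of mean $\theta\sigma_i$, where
$0<\theta\le1/2$. For any adaptive test with at most
$Q\le c_\lambda N\theta^{-2}$ tosses, the acceptance probabilities under $\nu^+$
and $\nu^-$ differ by at most $\frac14+2e^{-\lambda N/2}$.
\end{lemma}

\begin{proof}
We may assume that the test is deterministic. Suppose that in a given transcript
coin $i$ is tossed $n_i$ times with sum $B_i$, and put
$\gamma_i=\tanh(B_i\operatorname{artanh}\theta)$. Given $\sigma$, the transcript
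has probability $P_*\prod_i(1+\gamma_i\sigma_i)$, where $P_*$ is its probability
for uniform $\sigma$.

We have $|\gamma_i|\le2\theta|B_i|$. For fixed $\sigma$, the quantity
$B_i-\theta\sigma_in_i$ is the final value of a martingale and has second moment
at most $\EE[n_i]$. Therefore
\[
\EE\sum_i|\gamma_i|\le2\theta\big(\theta Q+\sqrt{NQ}\big)\le\frac{\lambda N}{8e}
\]
if $c_\lambda$ is small. So, under either law,
$\sum_i|\gamma_i|\le\lambda N/(2e)$ with probability at least $3/4$. For a
transcript with this property, the two probabilities differ by at most
\[
2P_*\sum_{|A|\ge\lambda N}\ \prod_{i\in A}|\gamma_i|
\le2P_*\,e^{-\lambda N}\prod_i(1+e|\gamma_i|)\le2P_*\,e^{-\lambda N/2}.
\]
Summing over transcripts proves the lemma.
\end{proof}

We also need the following result of \citet[Chapter 2]{gallager63}. There is a
$\lambda>0$ such that, for every large $M$ divisible by $4$, some binary
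$M\times2M$ matrix has four ones in each column, eight in each row, and no
linearly dependent set of fewer than $2\lambda M$ columns over $\FF_2$.

Let $a_1(x),\ldots,a_4(x)$ be the positions of the ones in column $x$. These
addresses are balanced when $x$ is uniform on $[2M]$. The row space has at most
$2^M$ elements, and a Hamming ball of relative radius $1/10$ has at most
$2^{0.94M}$. Hence there is a $\tau\in\{\pm1\}^{2M}$ such that
\begin{equation}\label{eq:far}
\PP_x\Big(\prod_lu_{a_l(x)}\ne\tau_x\Big)\ge\frac1{10}
\qquad\mbox{for every }u\in\{\pm1\}^M.
\end{equation}

\begin{lemma}\label{lem:compose}
Let $j_1,\ldots,j_L$ satisfy \eqref{eq:chain}, with $I=[k]$ and $L\ge1$, and
suppose that $(I_{t-1},j_t)$ has order $\alpha_t$. If the decision sets are large
enough to hold the signs of these memories for $r=4$, and five more signs for
each $t$, then
\[
\cost(\eps)=\Omega\big(\eps^{-2-\sum_t1/\alpha_t}\big).
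\]
\end{lemma}

\begin{proof}
Let $\theta>0$ be small, and let $M_t$ be the largest power of two not exceeding
$\theta^{-1/\alpha_t}$. The memory $\phi_t$ of size $M_t$ then has strength
$\Omega(\theta)$. Put $N_t=\prod_{t'>t}(2M_{t'})$.

For $t=L,\ldots,0$ we construct two laws $\nu_t^\pm$ on $\{\pm1\}^{N_t}$, and
bounded payoffs $h_t^\sigma(s)$. These depend on $\sigma\in\{\pm1\}^{N_t}$, a
sign $s$, some pieces, and announcements by members of $I_t$. For $v=\pm1$ and
every $\sigma$ in the support of $\nu_t^v$, they will satisfy:
\begin{itemize}
\item[(a)] some policy gives $\EE[h_t^\sigma(v)]=0$;
\item[(b)] $\EE[h_t^\sigma(s)]\le-c_t\theta\,\PP(s\ne v)$ for every policy and
every function $s$ of the pieces, where $c_t>0$ does not depend on $\theta$.
\end{itemize}
In addition,
\begin{itemize}
\item[(c)] $\nu_t^+$ and $\nu_t^-$ have the same moments of degree less than
$\lambda^{L-t}N_t$.
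\end{itemize}
For $t=L$, let $\nu_L^v$ be the point mass at $v$ and put
$h_L^\sigma(s)=\theta(s\sigma-1)$.

To pass from $t$ to $t-1$, use the matrix above with $M=M_t$, and let $x$ be a
uniform piece of $X_{j_t}$ with values in $[2M_t]$. Put $\tau_x(1)=1$ and
$\tau_x(-1)=\tau_x$, and define
\[
\chi_x(u,v)=\tau_x(v)\prod_lu_{a_l(x)}.
\]
To sample $\sigma=(\sigma_x)_x$ from $\nu_{t-1}^v$, draw a uniform string
$u^\circ$, and then draw the blocks $\sigma_x$ independently from
$\nu_t^{\chi_x(u^\circ,v)}$. A member of $I_t$ announces $z\in\{\pm1\}^4$, and a
member of $I_{t-1}\setminus I_t$ announces a sign $\hat s$. Both sets are
non-empty because $j_t$ forks $I_{t-1}$. Set
\[
h_{t-1}^\sigma(s)=-\one_{\hat s\ne s}+\phi_t(z,a(x),\cdot)+h_t^{\sigma_x}(s'),
\qquad s'=\tau_x(\hat s)\,z_1z_2z_3z_4 .
\]

For (a), take $\hat s=v$ and $z_l=u^\circ_{a_l(x)}$, and use (M1). Then
$s'=\chi_x(u^\circ,v)$. The members of $I_t$ know $x$, so they can follow the
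policy which (a) provides for $\sigma_x$.

For (b), condition on the pieces of $h_t$ and apply (M2). Separately, condition
on $x$ and the pieces of $\phi_t$, and apply (b) at level $t$. This gives a
string $u$, not depending on $x$, and a constant $c>0$ such that
\[
\EE[h_{t-1}^\sigma(s)]\le-\PP(\hat s\ne s)
-c\theta\Big(\sum_l\PP(z_l\ne u_{a_l})+\PP\big(s'\ne\chi_x(u^\circ,v)\big)\Big).
\]
The sign $\hat s$ does not depend on $x$ either. If $\hat s\ne v$, then
\eqref{eq:far}, applied to the entrywise product of $u$ and $u^\circ$, shows that
$\chi_x(u,\hat s)\ne\chi_x(u^\circ,v)$ for at least a tenth of all $x$. For each
such $x$, one of the events in the large bracket occurs. The bracket is therefore
at least $\PP(\hat s\ne v)/10$, which proves (b).

For (c), take a set of fewer than $\lambda^{L-t+1}N_{t-1}$ coordinates. Call a
block heavy if it contains at least $\lambda^{L-t}N_t$ of them, so that fewer
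than $2\lambda M_t$ blocks are heavy. Given $u^\circ$, the moment is a product
over blocks, and by induction only the heavy factors depend on the signs
$\chi_x(u^\circ,v)$. The heavy columns are linearly independent, so their signs
are independent and uniform for either value of $v$. This proves (c).

The problem with payoff $h_0^\sigma(1)$ now has value $0$ under $\nu_0^+$, and
value at most $-c_0\theta$ under $\nu_0^-$. It depends on $\sigma$ only through
a single term $\pm\theta\sigma_i$, whose sign and index $i$ are known functions
of the pieces and decisions. Replace $\theta\sigma_i$ by a function $C_i(Y)$
which is constant on each of $T$ equal intervals, its values being independent
random signs of mean $\theta\sigma_i$. For large $T$, with probability at least
$0.99$, every $C_i$ has integral within $c_0\theta/4$ of $\theta\sigma_i$. In
that event the value changes by at most $c_0\theta/4$. Dividing by a constant
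gives a model with $|f_d|\le1$.

Any evaluation of this model can be simulated with at most one coin toss. Take
$\theta$ to be a large constant multiple of $\eps$, and consider an algorithm
with root-mean-square error $\eps$ and expected cost $Q$. Stop it after $100Q$
evaluations, and compare its output with the midpoint of the gap. By the
inequalities of Markov and Chebyshev, this distinguishes $\nu_0^+$ from $\nu_0^-$
with error probability at most $0.03$. By (c) and Lemma~\ref{lem:coins}, we must
have $Q=\Omega(N_0\theta^{-2})$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For $b=0$ this is the classical bound for estimating a mean. Otherwise combine
Lemmas~\ref{lem:fork} and \ref{lem:compose}, with $L=b$ for the first statement
and $L=1$ for the second. At each level, one decision maker can announce $z$ and
$\zeta$ as the same four signs, since the policy in (a) has $z=\zeta$. Another
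can announce $\beta$ and $\hat s$. So nobody needs more than $4L$ signs.
\end{proof}

\section{Overlapping audiences}\label{sec:overlap}

It is natural to ask whether the exponent is $2(b+1)$ for every structure. The
next theorem shows that it can be exponentially larger, although it is always
finite.

\begin{theorem}\label{thm:overlap}
\begin{itemize}
\item[i)] Let $k=n\ge2$, and let decision maker $i$ know every parameter except
$X_i$. There is a $d_n$ such that, if all $|D_i|\ge d_n$, then
$\cost(\eps)=\Omega(\eps^{-c})$ for every $c<2^n$.
\item[ii)] For every structure with $n\ge1$ parameters and all finite decision
sets, $\cost(\eps)=O(\eps^{-n2^n-2})$.
\end{itemize}
\end{theorem}

\noindent
{\it Comment: the structure in i) has $b=n-1$. Already for $n=3$ its exponent is
at least $8$, while $2(b+1)=6$.}

\subsection{Lower bound}

Overlap allows the team to square the size of its memory. The string is arranged
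as a matrix. Those who know one parameter hold a row, those who know another hold
a column, and somebody who knows both compares them. The idea comes from the
row-and-fingerprint protocol of \citet{aaronson06} and from birthday repetition
\citep{aim14}. To stop the holders of a row from falsifying a single entry, we
encode the rows by low-degree polynomials, as in \citet{bfls91}.

\begin{lemma}\label{lem:square}
In the structure of Theorem~\ref{thm:overlap}\,i), let $|I|\ge3$ and let
$j,j'\in I$ be distinct. If $(I\setminus\{j\},j')$ and $(I\setminus\{j'\},j)$
have order $\alpha$, then $(I,j)$ has order $\alpha/2+(\alpha+1)/(2\ell)$ for
every power of two $\ell\ge2$. The number of announced signs does not depend
on $\ell$.
\end{lemma}

\begin{proof}
Write $M=M_1M_2$ with powers of two $M_2\le\sqrt M$ and $M_1\le\sqrt{2M}$. Let
$q$ be the least power of two with $(q/\ell)^\ell\ge\sqrt M$, so that
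$q=O(M^{1/(2\ell)})$. Let $\FF$ be the field with $q$ elements. Fix a subset
$E\subset\FF$ of size $q/\ell$, and a cyclic permutation $t\mapsto t^+$ of $\FF$.
We write an address as $(i,p)$, where $i\in[M_1]$ is a row and $p$ belongs to a
fixed set of $M_2$ points of $E^\ell$.

Any row of signs extends to a function $U:\FF^\ell\to\{\pm1\}$ with
\begin{equation}\label{eq:line}
\prod_{t\in\FF}U(p+t\rho)=1\qquad\mbox{for all }p,\rho\in\FF^\ell .
\end{equation}
Indeed, write the signs as bits, and interpolate them on $E^\ell$ by a polynomial
of degree less than $q/\ell$ in each variable. Its total degree is at most $q-2$,
so it sums to zero along every line. Now apply an $\FF_2$-linear map
$\FF\to\FF_2$ which fixes $1$, and convert back to signs.

Let the addresses be $a_l(x)=(i_l,p_l)$. Introduce a uniform piece
$x'=(\rho,t,c)\in\FF^\ell\times\FF\times\FF^\ell$ of $X_{j'}$. Decision maker
$j'$, who knows $x$ but not $x'$, announces $\zeta_1,\ldots,\zeta_r$. A member of
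$I\setminus\{j,j'\}$, who knows both, announces $\pi_l,\pi_l',v_l,w_l$ for each
$l$. The payoff $\phi$ is the sum of the following terms.
\begin{enumerate}
\item For each $l$, a memory for $(I\setminus\{j\},j')$ of size $q^{\ell+1}$,
with claims $\pi_l,\pi_l'$ at the addresses $(\rho,t)$ and $(\rho,t^+)$.
\item For each $l$, a memory for $(I\setminus\{j\},j')$ of size $q^\ell$, with
claims $v_l,w_l$ at the addresses $p_l+t\rho$ and $c$. When $t=0$, the first
address is replaced by $\rho$.
\item One memory for $(I\setminus\{j'\},j)$ of size $M_1$, with claims
$w_1,\ldots,w_r$ at the addresses $i_1,\ldots,i_r$.
\item For each $l$, a payoff of $-1$ for each of these two equations which fails:
\[
\zeta_l=z_l,\qquad
\pi_l\pi_l'=\begin{cases}v_l,&t\ne0,\\ \zeta_l,&t=0.\end{cases}
\]
\end{enumerate}
The addresses in 1 and 2 are balanced for each fixed $x$, and those in 3 are
balanced for each fixed $x'$. All these memories have strength at least some
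$\kappa\le1$ with $\kappa=\Omega(M^{-\alpha(1+1/\ell)/2})$.

For (M1), let $U_i$ be the extension of row $i$ of the given string. By
\eqref{eq:line}, there are strings $\Pi_l$, depending on $x$, with
$\Pi_l(\rho,t)\Pi_l(\rho,t^+)=U_{i_l}(p_l+t\rho)$ for all $\rho$ and $t$. The
members of $I\setminus\{j\}$ know $x$, so they can follow the policies which (M1)
provides for $\Pi_l$ and $U_{i_l}$. The members of $I\setminus\{j'\}$ know $c$,
so they can follow the policy for the column $(U_i(c))_i$. With truthful
announcements, every term has mean zero.

For (M2), let $\omega'$ collect the pieces of the memories in 1--3, so that
$\omega=(x',\omega')$. Apply (M2) conditionally to each of these memories. From 1
and 2 we obtain strings $\Pi_l$ and $R_l$ which depend only on $(x,\omega')$.
From 3 we obtain a string $C^{x'}$ which depends only on $(x',\omega')$. Call it
a \emph{fault} if a claim in 1--3 differs from the corresponding entry of its
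string, or if an equation in 4 fails. If $\Lambda$ is the expected number of
faults, then $\EE[\phi]\le-\kappa\Lambda$.

The sign $w_l$ is a claim in both 2 and 3, so
$\sum_l\PP(R_l(c)\ne C^{x'}_{i_l})\le\Lambda$. By averaging, there is a fixed
pair $(\rho^*,t^*)$ such that $T_i(c)=C_i^{(\rho^*,t^*,c)}$ satisfies
\begin{equation}\label{eq:agree}
\sum_l\PP\big(R_l(c)\ne T_{i_l}(c)\big)\le\Lambda .
\end{equation}
Define $u_{(i,p)}=\prod_{s\in\FF\setminus\{0\}}T_i(p+s\rho)$. This string does
not depend on $x$, and
\begin{align*}
\PP(z_l\ne u_{a_l})\le{}&\PP(z_l\ne\zeta_l)
+\PP\Big(\zeta_l\ne\prod_{s\ne0}R_l(p_l+s\rho)\Big)\\
&+\sum_{s\ne0}\PP\big(R_l(p_l+s\rho)\ne T_{i_l}(p_l+s\rho)\big).
\end{align*}
We sum over $l$. The first terms contribute at most $\Lambda$. The event in the
second term is determined by $(x,\rho,\omega')$. When it occurs, at least one of
the $q$ equations
\[
\Pi_l(\rho,0)\Pi_l(\rho,0^+)=\zeta_l,\qquad
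\Pi_l(\rho,s)\Pi_l(\rho,s^+)=R_l(p_l+s\rho)\quad(s\ne0)
\]
is false, because their left-hand sides multiply to $1$. With probability at
least $1/q$, the variable $t$ selects a false equation, and then there is a fault
with index $l$. So the second terms contribute at most $q\Lambda$. Finally, for
$s\ne0$ the point $p_l+s\rho$ is uniform given $(x,\omega')$, so by
\eqref{eq:agree} the third terms contribute at most $(q-1)\Lambda$.

Thus (M2) holds with strength $\kappa/(2q)$, which has the stated order.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:overlap}\,i)]
Every $j\in I$ forks $I$ when $|I|\ge2$. By Lemmas~\ref{lem:fork} and
\ref{lem:square} and induction on $|I|$, the pair $(I,j)$ has every order greater
than $2^{1-|I|}$, and the number of signs depends only on $|I|$ and $r$. Apply
Lemma~\ref{lem:compose} with $j_t=t$ for $1\le t\le n-1$. The exponent can be
made arbitrarily close to $2+\sum_{t=1}^{n-1}2^{n-t}=2^n$.
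\end{proof}

\subsection{Upper bound}

Draw independent copies $X_j^1,\ldots,X_j^N$ of each parameter, and write
$X^t=(X_1^{t_1},\ldots,X_n^{t_n})$ for $t\in[N]^n$. In the \emph{grid problem},
$t$ is uniform, decision maker $i$ knows $t_{S_i}$, and the payoff is
$f_d(X^t,Y)$. Let $V_N$ be its value, which is a function of the sample.

\begin{lemma}\label{lem:grid}
If $|f_d|\le1$, $m$ is a positive integer and $N=m^{2^{n-1}}$, then
$0\le\EE[V_N]-V(f)=O(m^{-1/2})$.
\end{lemma}

We turn an optimal grid policy into a true policy by conditioning on some of its
decisions. The entropy argument is that of correlation rounding \citep{rt12},
applied here to one family of subsets after another, in the manner of the
representation of exchangeable arrays \citep{aldous81}. Below, $H$ denotes
entropy and $\mathrm{I}$ denotes mutual information.

\begin{proof}
Restricting policies to the grid gives $\EE[V_N]\ge V(f)$. For the other
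direction, average $f$ over $Y$, and then maximise it pointwise over the
decisions of those who know all of $X$. Neither value changes, so we may assume
that every $S_i$ is a proper subset of $[n]$. Let $\delta^N$ be an optimal grid
policy, chosen measurably.

\emph{Records.} Put $A_s=m^{2^{n-1-s}}$ for $0\le s\le n-1$, so that $A_0=N$. For
each $1\le s\le n-1$, draw independent uniform grid points
$\alpha^{s,1},\alpha^{s,2},\ldots$, and choose a count $0\le c_s\le A_s$. Let
$\cA$ consist of the points $\alpha^{s,p}$ with $p\le c_s$, together with the
parameter values at these points.

For $R\subsetneq[n]$ we define a \emph{record} $T_R(t_R)$ by downward induction
on $|R|$. It lists the decisions $\delta_i^N(t_R)$ of those $i$ with $S_i=R$,
followed by the records
\[
T_{R'}\big(t_R,\alpha^{s,p}_{R'\setminus R}\big)\qquad\mbox{for}\quad
R\subsetneq R'\subsetneq[n],\quad|R'|\le s\le n-1,\quad p\le c_s .
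\]
The record $T_R$ involves only the counts $c_s$ with $s>|R|$, and increasing a
count only adds entries to records. Since $A_{n-1}=m$ and $A_s=A_{s+1}^2$,
induction shows that $T_R$ has $O(A_{|R|}/m)$ bits.

\emph{Approximate conditional independence.} Let $t$ be a further uniform grid
point, and abbreviate $T_R(t_R)$ to $T_R$. For a set $S$ of size $s$, with
$1\le s\le n-1$, put
\[
B_S=\big(\cA,\ X^t_S,\ (T_R)_{R\subsetneq S}\big),\qquad
O_S=\big(\cA,\ X^t,\ (T_R)_{|R|\le s,\,R\ne S}\big).
\]
Note that $O_S$ determines $B_S$. Hold the other counts fixed, and write
$\Phi(c_s)=H(T_S\,|\,B_S)$.

Suppose that $c_s$ is increased by one. Let $\alpha$ be the new point, and put
$t'=(t_S,\alpha_{[n]\setminus S})$. The record $T_S$ is unchanged, and it is the
same at $t'$ as at $t$. We claim that the new $B_S$ determines the old $O_S$
evaluated at $t'$. It clearly determines the old $\cA$, the values $X^{t'}$, and
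the records for $R\subsetneq S$. If $|R|\le s$ and $R\not\subseteq S$, then
$R\cap S$ is a proper subset of both $R$ and $S$, so the record of $R$ at $t'$ is
contained in the new record of $R\cap S$ at $t$. This proves the claim.

The point $t'$ is uniform, and independent of the sample and the old $\cA$.
Hence $\Phi(c_s+1)\le H(T_S\,|\,O_S)$, and so
\[
\mathrm{I}(T_S;O_S\,|\,B_S)\le\Phi(c_s)-\Phi(c_s+1).
\]
Choose the counts independently, with $c_s$ uniform on $\{0,\ldots,A_s-1\}$. The
right-hand side telescopes, and its mean is $O(1/m)$ because $T_S$ has $O(A_s/m)$
bits. We may therefore fix counts for which
\begin{equation}\label{eq:info}
\sum_S\mathrm{I}(T_S;O_S\,|\,B_S)=O(1/m).
\end{equation}

\emph{The empty set.} Given $\cA$, the sample values are independent. For a fixed
$t$, the $N$ cyclic shifts $t+(p,\ldots,p)$ use disjoint sample values. The
conditional mutual informations between $T_\emptyset$ and the parameter values at
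these shifts therefore sum to at most $H(T_\emptyset)=O(N/m)$. Averaging over $t$
gives $\mathrm{I}(X^t;T_\emptyset\,|\,\cA,t)=O(1/m)$.

Given $\cA$ and $t$, the vector $X^t$ has the law of $X$ unless $t$ shares a
coordinate with a point of $\cA$, which has probability $O(1/m)$. By Pinsker's
inequality, the law of $(X^t,\cA,T_\emptyset)$ is within $O(m^{-1/2})$, in total
variation, of the product of the laws of $X$ and $(\cA,T_\emptyset)$.

\emph{A true policy.} Draw $(\cA,T_\emptyset)$ from its law, independently of the
true parameters $X$. Go through the non-empty proper subsets $S$ in order of
size. Generate a record for $S$ from the conditional law of $T_S$ given $B_S$,
substituting $X_S$ and the records already generated, and using one shared
uniform variable for each $S$.

The record for $S$ is then a function of $X_S$ and of shared randomness
independent of $X$. By the previous paragraph, \eqref{eq:info} and Pinsker's
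inequality at each step, the joint law of $X$ and these records is within
$O(m^{-1/2})$ of the law of $(X^t,(T_R)_R)$. Let decision maker $i$ read its
decision from the record for $S_i$. The mean payoff is at least
$\EE[V_N]-O(m^{-1/2})$, and the same is true for some fixed value of the shared
randomness.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:overlap}\,ii)]
Take $N$ as in Lemma~\ref{lem:grid}. Changing one sample value changes $V_N$ by
at most $2/N$, so the Efron--Stein inequality bounds its variance by $2n/N$.
Hence $\EE[(V_N-V(f))^2]=O(1/m)$.

Given the sample, $V_N$ is the maximum of at most $|D|^{N^n}$ expectations over
$(t,Y)$. Estimate all of them from one set of $mN^n$ independent copies of
$(t,Y)$. By Hoeffding's inequality and a union bound, the largest error has mean
square $O(1/m)$. Choosing $m$ of order $\eps^{-2}$ gives the result.
\end{proof}

\section{Conclusions}

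We have shown how the number of model evaluations needed to value information
depends on who receives it. For bounded models with independent inputs and
sufficiently large finite decision sets, the exponent $2$ obtained by MLMC for a
single decision maker persists exactly when information is nested. In a
hierarchy, each successive fork adds $2$ to the exponent. For arbitrary
audiences, the worst exponent with $n$ parameters is $2^{n+O(\log n)}$.

Three questions remain open:
\begin{itemize}
\item whether the worst exponent with $n$ parameters is exactly $2^n$, and how to
read off the exponent of a given non-hierarchical structure;
\item whether the lower bounds hold when each decision maker has only two
options;
\item which conditions on a model, in the spirit of the margin assumptions of
\citet{gg19}, restore the Monte Carlo rate for a team with forks.
\end{itemize}

\end{document}
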